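# A Parity Law for the Mini-Batch Quasi-Newton Method with Epoch-Old Secant Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mini-batch quasi-Newton proximal method of Hong, Pham, Yavneh, and Unser measures the curvature of each of its $S$ batches between two successive visits and adds up the estimates. We ask whether this information makes a fixed stepsize parameter safe at every condition number, as it does for the Barzilai–Borwein method on a single quadratic. For the unregularized method with cyclic order, the answer depends on the parity of $S$. If $S$ is even, no damping is safe: even with identical quadratic batches, an open set of starting points can converge to a nonoptimal periodic orbit. If $S$ is odd, a damping independent of the condition number gives linear convergence for commuting quadratic batches, up to a sharp level of heterogeneity that equals $4$ for three batches and tends to $2$ as $S$ grows. For odd $S$ we also prove a dimension-free rate for sufficiently similar batches that are neither quadratic nor commuting. In the commuting case, random order removes the parity obstruction.

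## 1. Introduction

Image reconstruction from many acquisitions leads to problems of the form

$$
\min_{x\in\mathcal C}\ \frac1S\sum_{s=1}^S F_s(x)+h(x), \tag{1.1}
$$

where $F_s$ is the misfit of the $s$-th batch of measurements, $h$ is a regularizer, and $\mathcal C\subset\mathbb R^N$ is convex. When each gradient costs several wave simulations, full gradients and line searches are expensive. Hong, Pham, Yavneh, and Unser [9] therefore proposed the mini-batch quasi-Newton proximal method (BQNPM), which evaluates one batch gradient per iteration. It forms a secant pair from the last two visits to each batch and uses the sum of the $S$ resulting curvature estimates as its metric. The batches are visited cyclically (Strategy I) or at random (Strategy II).

The analysis in [9] uses the estimates only through upper and lower bounds. It therefore needs a stepsize parameter of the order of the inverse condition number, whereas the purpose of estimating curvature is to avoid such a restriction.

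For a single batch, much more is known. Raydan [16] proved that the secant method of Barzilai and Borwein (BB) [1] converges on every strictly convex quadratic without a line search. Dai and Liao [7] showed that the convergence is R-linear, and Li and Sun [10] obtained the rate $1-1/\kappa$ for condition number $\kappa$. Friedlander et al. [8] and Dai [5] allowed delayed stepsizes, such as Rayleigh quotients of old gradients. Beyond quadratics, the BB method can cycle [3], as can its projected version [6]. Malitsky and Mishchenko [12] obtained convergence on general convex functions by capping the growth of the step. They also showed that damping alone does not suffice [13].

For several batches, we know of no counterpart of Raydan's theorem. The incremental quasi-Newton methods of [14, 11] use the same epoch-old pairs as BQNPM, but their guarantees are local. The analyses of stochastic BB methods in [17, 18] use full gradients and parameters tied to the condition number. The theory of delayed stepsizes does not apply either. An old gradient reveals every component of the error, whereas the secant $x_k-x_{k-S}$ vanishes on every oscillation of period $S$. Delayed feedback control [15] exploits this property deliberately.

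This raises the question studied here: *do epoch-old secant pairs carry enough information to make BQNPM converge at every condition number?*

## 2. Contributions and Roadmap

We study the setting of Raydan's theorem, $h=0$ and $\mathcal C=\mathbb R^N$. Let $\theta$ be the product of the stepsize and scaling parameters of BQNPM. Our contributions are the following.

- **A sharp threshold for cyclic order.** Consider quadratic batches with a common minimizer whose Hessians commute and differ by at most a factor $\rho$, and let $\theta S\rho<2$. Strategy I solves every such problem from every start if and only if $S$ is odd and
$$(S-1)^{S-1}(\rho-1)^S<S^S\rho .$$
The convergence is then linear and stable under inconsistent data. Otherwise it fails on an open set of starting points for some two-dimensional problem, however small $\theta$ is.
- **No threshold for random order.** On the same problems, Strategy II converges linearly with probability one for every $S$, provided that $\theta\rho<2$.
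- **Convergence without an eigenbasis.** For odd $S$ and sufficiently similar batches, which need not be quadratic or commute, Strategy I has a Lyapunov function. The admissible $\theta$ and the admissible dissimilarity depend only on $S$. As far as we know, this is new even for $S=1$.

Section 3 derives the iteration and introduces resonant stepsizes. Section 4 states the convergence results, Section 5 gives examples with the parameters of [9], and Section 6 concludes. The proofs are in the appendices.

## 3. Preliminaries

### 3.1. Notation

Norms are Euclidean. Each $F_s$ is twice continuously differentiable, with $\mu I\preceq\nabla^2F_s\preceq LI$ and $\mu>0$. We write $x^*$ for the minimizer of $\sum_sF_s$ and set

$$\kappa=L/\mu,\qquad \xi=\max_s\|\nabla F_s(x^*)\|.$$

Thus $\xi=0$ when the batches have a common minimizer.

BQNPM has a stepsize $a\in(0,1]$ and a scaling parameter $\gamma\in(0,1]$, and $\theta=a\gamma$. Its initialization uses Lipschitz constants $\alpha_s$ of the gradients $\nabla F_s$. We take $L\ge\gamma\alpha_s$, which is automatic for the least Lipschitz constants.

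### 3.2. The Iteration

Let $s(k)$ be the batch visited at time $k\ge0$. The iteration is

$$x_{k+1}=x_k-t_kg_k,\qquad g_k=\nabla F_{s(k)}(x_k). \tag{3.1}$$

For $k<S$, we have $s(k)=k+1$, $t_k=a/\alpha_{s(k)}$, and $\tau_k=\gamma\alpha_{s(k)}$. For $k\ge S$, Strategy I takes $s(k)=1+(k\bmod S)$, and Strategy II draws $s(k)$ independently and uniformly. Let $\pi(k)$ be the previous time at which batch $s(k)$ was visited, and set

$$
d_k=x_k-x_{\pi(k)},\qquad y_k=g_k-g_{\pi(k)},\qquad
\tau_k=\frac{\|y_k\|^2}{\langle d_k,y_k\rangle},\qquad t_k=\frac{\theta S}{\sigma_k}. \tag{3.2}
$$

If $d_k=0$, then $\tau_k=\tau_{\pi(k)}$. The most recent value of $\tau$ for a batch is its *entry*, and $\sigma_k$ is the sum of the $S$ entries after the update at time $k$.

This is BQNPM for $h=0$ and $\mathcal C=\mathbb R^N$ when its safeguard $\tau_{\max}$ is inactive ($\tau_{\max}\ge L/\gamma$) and each batch keeps its initial estimate until it is revisited. Indeed, the symmetric rank-one rule of [9], adapted from [2], starts from $(\tau_k/\gamma)I$. It adds a rank-one term only if $\langle y_k-(\tau_k/\gamma)d_k,d_k\rangle>0$. This never happens, because the Cauchy–Schwarz inequality gives

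$$\tau_k\ \ge\ \frac{\|y_k\|}{\|d_k\|}\ \ge\ \frac{\langle d_k,y_k\rangle}{\|d_k\|^2}. \tag{3.3}$$

The summed metric is therefore $(\sigma_k/\gamma)I$, which yields (3.2). For $S=\theta=1$ we recover the BB method with its short step.

Since $y_k$ is an averaged Hessian applied to $d_k$,

$$\gamma\mu\le\tau_k\le L,\qquad \theta/L\le t_k\le1/\mu. \tag{3.4}$$

Under Strategy I, $d_k=x_k-x_{k-S}$ and $\sigma_k=\tau_{k-S+1}+\dots+\tau_k$. This moving sum satisfies

$$\sigma_k-\sigma_{k-1}=\tau_k-\tau_{k-S}\qquad(k>S), \tag{3.5}$$

$$\sigma_j\le\sigma_i+\sigma_l\qquad(S\le i\le j\le l\le i+S). \tag{3.6}$$

Inequality (3.6) holds because the windows ending at $i$ and $l$ cover the window ending at $j$.

### 3.3. Resonant Stepsizes

**Definition 3.1.** Commuting positive definite matrices $A_1,\dots,A_S$ have *heterogeneity at most $\rho$* if $A_s\preceq\rho A_{s'}$ for all $s,s'$. A stepsize $t>0$ is *resonant* for them if $\prod_s(I-tA_s)$ has the eigenvalue $1$.

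Set $\rho_1=\infty$. For odd $S\ge3$, let $\rho_S$ be the unique root in $(1,\infty)$ of

$$(S-1)^{S-1}(\rho-1)^S=S^S\rho. \tag{3.7}$$

For example, $\rho_3=4$, $\rho_5\approx3.06$, and $\rho_7\approx2.74$.

**Lemma 3.2.** *If $S$ is even, every family has a resonant stepsize. If $S$ is odd, some family of heterogeneity at most $\rho$ has a resonant stepsize if and only if $\rho\ge\rho_S$. Moreover, $\rho_S>2$ and $\rho_S\to2$.*

The proof is in Appendix A.

## 4. Convergence Analysis

We use two alternative assumptions. Neither restricts $N$ or $\kappa$.

**Assumption 4.1.** The $F_s$ are quadratic, with commuting Hessians $A_s$ of heterogeneity at most $\rho$.

**Assumption 4.2.** There is a matrix $A\succ0$ such that $\|(\nabla^2F_s(x)-A)v\|\le\eta\|Av\|$ for all $s$, $x$, and $v$.

Hessians commute, for instance, when the forward operators are periodic convolutions. Assumption 4.2 is a Hessian version of the norm condition used to choose batch sizes [4]. One example is $F_s(x)=\frac12\langle x,Ax\rangle+\psi_s(Ax)$ with arbitrary functions $\psi_s$ satisfying $\|\nabla^2\psi_s\|\le\eta/\|A\|$.

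### 4.1. Commuting Quadratic Batches

**Theorem 4.3.** *Let Assumption 4.1 hold with $\theta S\rho<2$, and use Strategy I.*

1. *If $\xi=0$, then $\sum_k\|x_k-x_{k-S}\|<\infty$, so the iterates converge to an $S$-periodic orbit. Either this orbit is the point $x^*$, or $t_k$ converges to a resonant stepsize.*
2. *Suppose that there is no resonant stepsize, as is the case when $S$ is odd and $\rho<\rho_S$. Let $\max\{1-\theta/\kappa,\ \theta S\rho-1\}<r<1$. Then*
$$\|x_k-x^*\|\le C\big(r^k\|x_0-x^*\|+\xi\big)\qquad(k\ge0),$$
*where $C$ depends only on $r$, the Hessians, and the parameters of the method.*

The next theorem shows that the conditions on $S$ and $\rho$ cannot be relaxed.

**Theorem 4.4.** *Let $0<\theta<1$. Suppose that $S$ is even and $\rho\ge1$, or that $S$ is odd and $\rho\ge\rho_S$. Then there is a problem with $N=2$ and $\xi=0$ that satisfies Assumption 4.1 and has the following property. For every common Lipschitz constant $\alpha_s=\alpha>aS\max_s\|A_s\|$, Strategy I converges to a nonconstant $S$-periodic orbit from a nonempty open set of starting points. For even $S$, the batches can be taken identical.*

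When $aS<1$, every common Lipschitz constant qualifies.

**Theorem 4.5.** *Let Assumption 4.1 hold with $\xi=0$ and $\theta\rho<2$. For every $S$ and every $x_0$, Strategy II satisfies, almost surely,*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\max\{1-\theta/\kappa,\ \theta\rho-1\}<1 .$$

The proofs are in Appendices B, C, and D. Those of Theorems 4.3 and 4.5 use Raydan's induction over eigencomponents [16]. The additional difficulty is that a large component can be absent from every secant.

For even $S$, a component that changes sign at each step is hidden in this way. For odd $S$, variable steps could still hide a component, since the multipliers $\frac14,-2,-2$, for example, have product $1$. What prevents this is the summation of the estimates in BQNPM. By (3.5), an $S$-periodic moving sum of a bounded sequence is constant. Hence only constant resonant stepsizes can hide a component forever.

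### 4.2. Nonquadratic and Noncommuting Batches

Under Assumption 4.2 the components interact, and the induction is unavailable. We replace it by the following scalar inequality. It says that, for odd $S$, a component that the next step could amplify is controlled by the last $S$ secants. In the application, $q_j=1/(t_j\lambda)$ for an eigenvalue $\lambda$ of $A$, and the current time is labeled $0$.

**Lemma 4.6.** *Let $S$ be odd, $\nu=1/(10S)$, and $\Gamma=S\,4^{S+4}$. Let $q_j>0$ and $u_j\in\mathbb R$ be given for $-2S<j\le0$, and let $w\ge0$. Suppose that*

- *(a) $q_0\le\frac12+\nu$, and $q_j\le q_i+q_l$ whenever $i\le j\le l\le i+S$;*
- *(b) $|(1-q_j)u_j+q_ju_{j+1}|\le w$ for $-2S<j<0$;*
- *(c) $|u_j-u_{j-S}|\le w$ for $-S<j\le0$.*

*Then*
$$\max_{-2S<j\le0}|u_j|\ \le\ \Gamma w+\frac{3\,|u_0-u_{-S}|}{\sum_{j=-S}^{-1}1/q_j}.$$

For even $S$ the lemma is false, as $q_j=\frac12$ and $u_j=(-1)^j$ show.

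**Theorem 4.7.** *Let $S$ be odd, and let Assumption 4.2 hold with $\max\{\eta,\theta\}\le S^{-4}4^{-S-10}$. Then Strategy I satisfies*
$$
\|x_k-x^*\|^2\le2R^2\Big(1-\frac{\theta}{80S\kappa}\Big)^{k-3S}+C_S\frac{\xi^2}{\mu^2}\qquad(k\ge3S),
$$
*where $C_S$ depends only on $S$, and*
$$R=\max_{j\le3S}\|x_j-x^*\|\le(2\kappa)^{3S}\big(\|x_0-x^*\|+\xi/\mu\big).$$

The proofs are in Appendices E and F. The Lyapunov function combines the distance to $x^*$ with recent step lengths, as in [12], but we impose no cap on the growth of the step.

For $\xi=0$ and a fixed admissible $\theta$, relative accuracy $\epsilon$ takes $O(\kappa\log(\kappa/\epsilon))$ iterations in every dimension. We have not optimized the constant $S^{-4}4^{-S-10}$, which is far too small for practical use. Its significance is that it does not involve $\kappa$. By Theorem 4.4, no positive constant works for even $S$, even when $\eta=0$.

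## 5. Examples

The simulations in [9] use $a=1/20$, $\gamma=0.8$, and $S=4$, so $\theta=1/25$. We keep these values of $a$ and $\gamma$. The following statements are consequences of the theorems, in exact arithmetic.

**Identical batches.** Let every batch be $\frac12\langle x-x^*,A(x-x^*)\rangle$ with $A=\operatorname{diag}(1,50)$, and let $\alpha_s=50$. Up to scaling, this is the problem of Appendix C. Take $S=4$, with $x_0-x^*$ at a small nonzero angle to the first axis. Under Strategy I, $t_k\to1/25$, and the second coordinate of the error approaches an alternation between two nonzero values $\pm c$.

The orbit is bounded and scales with $x_0-x^*$. The failure therefore persists under a nonnegativity constraint if $x^*$ has positive entries and $x_0$ is close to it. By contrast, the unconstrained method converges from every start for each odd $S\le49$. Under Strategy II, it converges almost surely for every $S$.

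**Three unequal batches.** For $S=3$ and $\xi=0$, Strategy I solves every commuting problem of heterogeneity less than $4$. It fails on an open set for
$$A_1=\operatorname{diag}(\tfrac1{25},\tfrac34),\qquad A_2=A_3=\operatorname{diag}(\tfrac1{25},3),\qquad\alpha_s=3,$$
whose heterogeneity is exactly $4$. Strategy II converges almost surely for every heterogeneity below $50$.

## 6. Conclusion

Raydan's theorem extends to the cyclic method with epoch-old secant pairs only when the number of batches is odd. For commuting quadratic batches with $\theta S\rho<2$, resonance is the only mechanism of failure, and (3.7) gives the exact heterogeneity at which it appears.

Our counterexamples are open in the starting point but require one exact relation between $\theta$ and the Hessians. We do not know whether bad starting points exist for an open set of Hessians. We also do not know whether the condition $\theta S\rho<2$ can be made independent of $S$, or whether the constant in Theorem 4.7 can be made polynomial in $1/S$. The positive results do not cover a nonsmooth regularizer.

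## Appendix A. Proof of Lemma 3.2

In a common eigenbasis, a resonance is a tuple of positive numbers $p_s=t\lambda_s$ with $\max p_s\le\rho\min p_s$ and $\prod_s(1-p_s)=1$.

For even $S$, the polynomial $\prod_s(1-t\lambda_s)$ has a positive zero and tends to $+\infty$, so it takes the value $1$ at some $t>0$. For $S=1$ there is no resonance.

Let $S\ge3$ be odd, and suppose that the product is $1$. Some factor is positive, so $p:=\min p_s<1$. Some factor is then less than $-1$, so $\rho p-1>1$ and $|1-p_s|\le\rho p-1$ for all $s$. Since $(\rho-\rho p)+(\rho p-1)=\rho-1$, the arithmetic–geometric mean inequality gives
$$1\le(1-p)(\rho p-1)^{S-1}\le\frac{(S-1)^{S-1}(\rho-1)^S}{S^S\rho}.$$
The right side increases from $0$ to $\infty$ on $(1,\infty)$, so $\rho\ge\rho_S$.

Conversely, let $\rho=\rho_S$ and $\rho p-1=(S-1)(\rho-1)/S$. Then both inequalities are equalities, and $(p,\rho p,\dots,\rho p)$ is a resonance.

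The right side is less than $1$ at $\rho=2$, so $\rho_S>2$. Hence $\rho_S\le2(\rho_S-1)$, and (3.7) gives $(\rho_S-1)^{S-1}\le2eS$. Thus $\rho_S\to2$. ∎

## Appendix B. Proof of Theorem 4.3

Take $x^*=0$ and $A_s=\operatorname{diag}(\lambda_{1,s},\dots,\lambda_{N,s})$. Order the coordinates so that $\mu_i=\min_s\lambda_{i,s}$ is nondecreasing in $i$. For a vector $v$, let $v_{<i}$ denote its first $i-1$ coordinates.

Fix $i$, and write $z_k=x_{k,i}$ and $m_k=1-t_k\lambda_{i,s(k)}$. By (3.4) and $\lambda_{i,s}\le\rho\mu_i$,

$$
|z_{k+1}-m_kz_k|\le\frac\xi\mu,\qquad |m_k|\le\kappa,\qquad
1-\frac{\theta S\rho\mu_i}{\sigma_k}\le m_k\le1-\frac\theta\kappa, \tag{B.1}
$$

the last relation holding for $k\ge S$. If $d_{k,i}\ne0$, then (3.3) gives

$$\tau_k\ge\mu_i\,\frac{d_{k,i}^2}{d_{k,i}^2+\|d_{k,<i}\|^2}. \tag{B.2}$$

These relations hold under both strategies. Each part is proved by induction on $i$, with a vacuous hypothesis for $i=1$.

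**Part 1.** Assume that $b_k=\|d_{k,<i}\|$ is summable. Choose $K>0$ so large that
$$\beta:=\max\{1-\theta/\kappa,\ \theta S\rho(1+K^{-2})-1\}<1.$$
Call $k\ge S$ *visible* if $|d_{k,i}|>Kb_k$. At a visible time, $\tau_k\ge\mu_i/(1+K^{-2})$ by (B.2). This entry appears in $\sigma_k,\dots,\sigma_{k+S-1}$, so (B.1) gives
$$|z_{k+S}|\le\beta|z_k|. \tag{B.3}$$

Fix a residue class modulo $S$, and split it into maximal runs of visible and invisible times. The invisible times contribute at most $K\sum b_k$ to $\sum|d_{k,i}|$. A visible run starting at $k_1$ contributes at most $C|z_{k_1-S}|$, by (B.3) and $|z_{k_1}|\le\kappa^S|z_{k_1-S}|$.

If a visible run ends at $k_2$, then
$$(1-\beta)|z_{k_2}|\le|d_{k_2+S,i}|\le Kb_{k_2+S}.$$
At each time $k$ of the following invisible run, $|z|$ increases by at most $Kb_k$. Hence every visible run except the first contributes at most a constant times the sum of $b_k$ over the preceding invisible run. These runs are disjoint, so $\sum_k|d_{k,i}|<\infty$. This completes the induction.

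Suppose now that some coordinate $z_k$ has a nonzero limit along one residue class. Since $|z_{k+1}|\le\kappa|z_k|$, its limits along all classes are nonzero. Then $m_k=z_{k+1}/z_k$, and hence $t_k$ and $\sigma_k$, converge along each class. By (3.5), so does $\tau_k-\tau_{k-S}$, and its limit is zero because $\tau_k$ is bounded. Thus $\sigma_k$ has the same limit along all classes, and $t_k\to t>0$. Finally, $z_{k+S}/z_k\to1$ shows that $t$ is resonant.

**Part 2.** Let $r_0=\max\{1-\theta/\kappa,\theta S\rho-1\}$, choose $r_1\in(r_0,r)$, and set $B_k=r^k\|x_0\|+\xi$. We consider all trajectories obtained by varying $x_0$ and the vectors $\nabla F_s(0)$. Assume that $\|x_{k,<i}\|\le CB_k$ for all of them.

*A limit system.* Consider numbers $\hat\tau_{1-S},\dots,\hat\tau_n\in[\gamma\mu,L]$, with the corresponding moving sums $\hat\sigma_j$, steps $\hat t_j$, and multipliers $\hat m_j$. Let $\hat z_0=1$ and $\hat z_{j+1}=\hat m_j\hat z_j$, and suppose that
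$$\hat z_j\ne\hat z_{j-S}\ \Longrightarrow\ \hat\tau_j\ge\mu_i\qquad(S\le j\le n). \tag{B.4}$$
We claim that $|\hat z_n|<r_1^n$ for all such systems once $n$ is large.

We may assume that no $\hat z_j$ vanishes. Let $J$ be the first $j\in[S,n]$ with $\hat z_j\ne\hat z_{j-S}$, and let $J=n$ if there is none.

If $J>(l+1)S$ for an integer $l\ge1$, then $\hat m_j$, and hence $\hat\sigma_j$, is $S$-periodic on $[0,(l+1)S-1]$. Summing (3.5) over $l$ periods gives
$$l\,|\hat\sigma_j-\hat\sigma_{j-1}|=|\hat\tau_{j+(l-1)S}-\hat\tau_{j-S}|\le L\qquad(1\le j\le S).$$
So $\hat t_0,\dots,\hat t_{S-1}$ differ by $O(1/l)$, while $\hat m_0\cdots\hat m_{S-1}=1$. There is no resonant stepsize, so $|1-\prod_s(1-t\lambda_{i,s})|$ has a positive minimum over $t\in[\theta/L,1/\mu]$. This bounds $l$. Hence $J\le J_0$ for some $J_0$ independent of $n$.

By (B.4) and (B.1), $|\hat m_j|\le r_0$ for the $S$ steps starting at $J$. Therefore $\hat z_{J+S}\ne\hat z_J$, and the argument repeats up to time $n$. Thus $|\hat z_n|\le\kappa^{J_0}r_0^{\,n-J_0}$ for $n>J_0$, which proves the claim. Fix such an $n$ that is a multiple of $S$.

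*Return to the iteration.* We show that there is a constant $D$ such that
$$|z_{k+n}|\le r_1^n|z_k|+DB_k \tag{B.5}$$
for all trajectories and all positive multiples $k$ of $S$.

Otherwise, take violations with $D\to\infty$. By (B.1), $|z_{k+n}|\le\kappa^n(|z_k|+nB_k/\mu)$, so $z_k\neq0$ and $B_k/|z_k|\to0$. Along a subsequence, $z_{k+j}/z_k\to\hat z_j$ and $\tau_{k+j}\to\hat\tau_j$. The limit satisfies $\hat z_{j+1}=\hat m_j\hat z_j$ by (B.1). It satisfies (B.4) by (B.2), because $\|d_{k+j,<i}\|\le2CB_k$ for $j\ge S$. But $|\hat z_n|\ge r_1^n$, contradicting the claim.

Since $r_1<r$, iterating (B.5) gives $|z_k|\le C'B_k$ for $k=S,S+n,S+2n,\dots$. The remaining times are covered by (B.1). This completes the induction. ∎

## Appendix C. Proof of Theorem 4.4

Choose $p_s>0$ with $\max p_s\le\rho\min p_s$ and $\prod_s(1-p_s)=1$. For even $S$ take $p_s=2$, and for odd $S$ use Appendix A. Let
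$$F_s(x)=\tfrac12\langle x,A_sx\rangle,\qquad A_s=\operatorname{diag}(\theta,p_s).$$
Write $x_k=(v_k,z_k)$, and let $\varepsilon=|z_0/v_0|>0$ be small. Constants $C$ do not depend on $\varepsilon$ or on the time index.

For $S\le k\le2S-2$, the sum $\sigma_k$ still contains an initial entry $\gamma\alpha$. Hence $\theta/L\le t_k\le aS/\alpha$ for all $k\le2S-2$. At these times, the multipliers of both coordinates lie in a compact subinterval of $(0,1)$. Since $\theta<1$, we can choose $\omega\in(0,\frac12)$ and $\varepsilon_1\in(0,1)$ such that
$$\omega\le1-t_k\theta\le1-\omega\quad\text{whenever } k\le2S-2\ \text{ or }\ |t_k-1|\le\varepsilon_1. \tag{C.1}$$

Set $\Lambda=\kappa/\omega$. For sufficiently small $\varepsilon\le\varepsilon_1$, we prove by induction that
$$|t_k-1|\le\varepsilon\Lambda^{-2k}\qquad(k\ge2S-1). \tag{C.2}$$

Assume (C.2) at the times before $k$, and let $S\le j\le k$. By (C.1), $|v_{j-S}|\ge\omega^{j-S}|v_0|$ and $|v_j-v_{j-S}|\ge\omega|v_{j-S}|$. Also, $|z_{j-S}|\le\kappa^{j-S}|z_0|$. The slope $\chi_j=(z_j-z_{j-S})/(v_j-v_{j-S})$ of the secant therefore satisfies
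$$|\chi_j|\le C\varepsilon\Lambda^j\,\Big|\prod_{l=j-S}^{j-1}(1-t_lp_{s(l)})-1\Big|.$$
For $j\ge3S-1$, the last factor is at most $C\Lambda^{-2j}$, by (C.2) and $\prod_s(1-p_s)=1$. For the finitely many smaller $j$, the same bound holds after enlarging $C$. Thus $|\chi_j|\le C\varepsilon\Lambda^{-j}$.

With $p=p_{s(j)}$, we obtain
$$|\tau_j-\theta|=\frac{p\,|p-\theta|\,\chi_j^2}{\theta+p\chi_j^2}\le C\varepsilon^2\Lambda^{-2j}.$$
Consequently $|t_k-1|=|\theta S-\sigma_k|/\sigma_k\le C\varepsilon^2\Lambda^{-2k}$. This proves (C.2) once $C\varepsilon\le1$.

By (C.1), $v_k\to0$. No $p_s$ equals $1$, so for $k\ge2S-1$,
$$\frac{1-t_kp_{s(k)}}{1-p_{s(k)}}=1+O(\varepsilon\Lambda^{-2k}).$$
For small $\varepsilon$, the product of these ratios converges to a positive number. Since $z_{2S-1}\ne0$, the coordinate $z_k$ has a nonzero limit along each residue class modulo $S$. Consecutive limits have ratio $1-p_s\ne1$, so the limit orbit is nonconstant. This holds on an open cone $0<|z_0|<\varepsilon_0|v_0|$. ∎

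## Appendix D. Proof of Theorem 4.5

For a finite word over $\{1,\dots,S\}$, let $W(k)$ be the number of draws, starting at time $k$, until the word has appeared in full. Its tail is geometric, uniformly in $k\ge S$. By the Borel–Cantelli lemma, almost surely $W(k)=o(k)$ for every word. Fix such a sequence of draws. The one-letter words give $\pi(k)=k-o(k)$.

We use the notation of Appendix B, now with $r_0=\max\{1-\theta/\kappa,\theta\rho-1\}$. Assume inductively that $\limsup\|x_{k,<i}\|^{1/k}\le r_0$, and fix $r\in(r_0,1)$. Then $\|d_{k,<i}\|=o(r^k)$.

Choose $\delta\in(0,1)$ with $\theta\rho/(1-\delta)\le1+r$. Call an entry *good* if it is at least $(1-\delta)\mu_i$. If all entries are good after the update at time $k$, then $|m_k|\le r$ by (B.1).

Call $k$ *high* if $|z_k|>r^k$. Suppose that $k$ is high and that
$$\text{(i) }\ \pi(k)=k-1\qquad\text{or}\qquad\text{(ii) }\ |z_k|\le r|z_{\pi(k)}|.$$
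In case (i), $|d_{k,i}|\ge(\theta/\kappa)|z_{k-1}|\ge(\theta/\kappa^2)r^k$. In case (ii), $|d_{k,i}|\ge(1-r)r^k$. By (B.2), there is a time $k_1$ such that, in either case, the new entry is good if $k\ge k_1$.

Choose $n$ with $\kappa^{2S}r^n\le1$. Consider the word $1,1,2,2,\dots,S,S$ followed by $n$ further copies of $S$. Suppose that it is drawn at high times not earlier than $k_1$. By (i), all entries are good after its first $2S$ letters. They remain good during the last $n$ letters, each of which contracts $z$ by a factor $r$. At the first time $k$ after the word, we therefore have:

> $(*)$ All entries are good, and $|z_k|\le r|z_j|$ for the last visiting time $j<k$ of each batch.

If $(*)$ holds at a high time $k$, then (ii) applies. Hence $|z_{k+1}|\le r|z_k|$, and $(*)$ holds at time $k+1$.

Now let $k\ge k_1$ be high, and let $k_0\ge k_1$ be minimal such that all times in $[k_0,k]$ are high. Either $k_0=k_1$ or $k_0-1$ is not high, so $|z_{k_0}|\le Cr^{k_0}$ with $C$ independent of $k$. All but at most $W(k_0)$ of the steps from $k_0$ to $k$ have $|m_j|\le r$. Thus
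$$|z_k|\le C(\kappa/r)^{W(k_0)}r^k.$$
Since $\max_{j\le k}W(j)=o(k)$, we get $\limsup|z_k|^{1/k}\le r$. Letting $r\downarrow r_0$ completes the induction. ∎

## Appendix E. Proof of Lemma 4.6

Call $j\in[-S,-1]$ *active* if $|u_j-u_{j+1}|>60Sw$. Let $q_*$ be the minimum of $\frac23$ and the values $q_j$ at active indices. Set
$$\tilde q_j=\max\{q_j,q_*\},\qquad m_j=1-1/\tilde q_j,\qquad\tilde w=50Sw.$$
If $\tilde q_j\ne q_j$, then $j$ is inactive and $\tilde q_j-q_j\le\frac23$. Hence (b) gives
$$|(1-\tilde q_j)u_j+\tilde q_ju_{j+1}|\le(1+40S)w\le\tilde w\qquad(-S\le j<0). \tag{E.1}$$

**Case 1: $q_*=\frac23$.** Here $1/\tilde q_j\le3(1-|m_j|)$. By (E.1), the numbers $v_j=\max\{|u_j|-3\tilde w,0\}$ satisfy $v_{j+1}\le|m_j|v_j$. They are therefore nonincreasing on $[-S,0]$, and
$$v_0\le\frac{v_{-S}}{1+\tilde p/3},\qquad\tilde p=\sum_{j=-S}^{-1}\frac1{\tilde q_j}.$$
Since $v_{-S}-v_0\le|u_0-u_{-S}|$, we get $v_{-S}\le(1+3/\tilde p)|u_0-u_{-S}|$.

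Let $p=\sum_{j=-S}^{-1}1/q_j$. Then $\tilde p\ge\min\{p,\frac32\}$, so
$$|u_j|\le3\tilde w+3w+3|u_0-u_{-S}|/p\qquad(-S\le j\le0).$$
By (c), the earlier indices cost at most one more $w$. This proves the lemma in this case.

**Case 2: $q_*=q_i<\frac23$ for an active $i$.** We first show that
$$q_*\le\tilde q_j\le q_*+\max\{q_*,\tfrac12\}+\nu<\tfrac32\qquad(-S\le j<0). \tag{E.2}$$
For $j\ge i$, this follows from $q_j\le q_i+q_0$.

Let $j<i$, so that $i>-S$. Put $\delta=u_i-u_{i+1}$ and $\delta'=u_{i-S}-u_{i+1-S}$. By (c), $|\delta-\delta'|\le2w$, so $|\delta'|>50Sw$. By (b) and (c), $|q_{i-S}\delta'-q_i\delta|\le3w$. Hence $|q_{i-S}-q_i|\,|\delta'|\le5w$, which gives $q_{i-S}\le q_*+\nu$. Now (a) yields $q_j\le q_{i-S}+q_i\le2q_*+\nu$, proving (E.2).

Replace $u_0$ by $u_{-S}$ in the last inequality of (E.1). This changes its left side by at most $\frac32w$, so the bound $\tilde w$ still holds. We may thus read (E.1), with right side $\tilde w$, cyclically on the $S$ indices $-S,\dots,-1$. Let $\Pi=\prod_jm_j$.

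*Suppose that $q_*\ge\frac15$.* Then $|m_j|\le4$ and $|u_{j+1}-m_ju_j|\le5\tilde w$. We claim that $\Pi\le\frac23$. If all $m_j\le0$, then $\Pi\le0$ because $S$ is odd. Otherwise some $\tilde q_j>1$, and (E.2) forces $q_*>\frac12-\nu$. That factor $m_j$ lies in $(0,\frac13)$, and every factor has modulus at most $(1+2\nu)/(1-2\nu)\le1+5\nu$. Hence $\Pi\le e^{1/2}/3<\frac23$.

Going once around the cycle from any index $j$ gives
$$(1-\Pi)|u_j|\le5\tilde w\,(1+4+\dots+4^{S-1}),$$
and so $|u_j|\le5\cdot4^S\tilde w$.

*Suppose that $q_*<\frac15$.* By (E.2), $\tilde q_j\le\frac45$. Thus $-4\le1/m_j<0$ and $|u_j-u_{j+1}/m_j|\le5\tilde w$. Since $S$ is odd, $1/\Pi<0$. Going backward around the cycle again gives $|u_j|\le5\cdot4^S\tilde w$.

In both situations, (c) extends the bound to all indices, with constant $250S4^S+1\le\Gamma$. ∎

## Appendix F. Proof of Theorem 4.7

Take $x^*=0$. Let $\nu$ and $\Gamma$ be as in Lemma 4.6, and put $\varepsilon=1/(1000S^2)$. The hypothesis implies $\eta,\theta\le\varepsilon/(4S\Gamma)$.

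For $E=\nabla^2F_s(x)-A$, the symmetric matrix $A^{-1/2}EA^{-1/2}$ is similar to $EA^{-1}$, whose norm is at most $\eta$. Hence
$$(1-\eta)A\preceq\nabla^2F_s\preceq(1+\eta)A. \tag{F.1}$$
Write $u_j=Ax_j$ and $g_j=u_j+e_j$. Integrating Assumption 4.2 along segments and using (3.3), we find
$$\|e_j\|\le\eta\|u_j\|+\xi,\qquad\|Ad_j\|\le2\|y_j\|\le2\tau_j\|d_j\|. \tag{F.2}$$

Fix $k\ge3S$, and set
$$t=t_k,\qquad\Delta_j=x_{j+1}-x_j,\qquad D^2=\sum_{l=1}^{2S}\|\Delta_{k-l}\|^2,$$
$$U=\max_{k-2S<j\le k}\|u_j\|,\qquad T=\sum_{j=k-S}^{k-1}t_j,\qquad\zeta=3S\Gamma t\xi.$$
Let $P$ be the spectral projector of $A$ onto the eigenvalues $\lambda$ with $1/(t\lambda)\le\frac12+\nu$, and let $Q=I-P$. We have $t\lambda\ge1$ on the range of $P$, and $t\lambda\le2-3\nu$ on the range of $Q$.

**Step 1: the large eigenvalues.** Work in an eigenbasis of $A$. Let $i$ be a coordinate in the range of $P$, with eigenvalue $\lambda$, and put $q_j=1/(t_j\lambda)$. These numbers are proportional to $\sigma_j$, so (3.6) gives hypothesis (a) of Lemma 4.6, with time shifted by $k$. The iteration reads
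$$(1-q_j)u_{j,i}+q_ju_{j+1,i}=-e_{j,i}.$$
Thus (b) and (c) hold with
$$w_i=\sum_{k-2S<j<k}|e_{j,i}|+\sum_{k-S<j\le k}|(Ad_j)_i|.$$
The lemma gives $|u_{j,i}|\le\Gamma w_i+3|d_{k,i}|/T$ for $k-2S<j\le k$.

For $k-S<j\le k$, we have $\|d_j\|\le\sqrt S\,D$. By (F.2), the triangle inequality, and $t\sigma_k=\theta S$, the vector $w=(w_i)$ satisfies
$$t\|w\|\le2St(\eta U+\xi)+2\theta S\sqrt S\,D.$$
Also, $\|d_k\|\le T(2U+\xi)$, so
$$\|Pd_k\|\le t\|Ad_k\|\le2\theta S\|d_k\|\le2\theta S\,T(2U+\xi).$$
Combining these bounds with $\eta,\theta\le\varepsilon/(4S\Gamma)$ gives
$$t\|Pu_j\|\le\varepsilon tU+\varepsilon\sqrt S\,D+\zeta\qquad(k-2S<j\le k). \tag{F.3}$$

**Step 2: the length of the next step.** Put $b=t\|Qu_k\|$ and $f=t\langle x_k,Ax_k\rangle$. Then $b^2\le(2-3\nu)f$. For $k-2S<j\le k$,
$$t\|Qu_j\|\le b+2\|x_j-x_k\|\le b+3\sqrt S\,D.$$
Adding (F.3) and maximizing over $j$ yields $tU\le2b+4\sqrt S\,D+2\zeta$. Therefore
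$$\|\Delta_k\|\le b+t\|Pu_k\|+t\|e_k\|\le(1+4\varepsilon)b+9\varepsilon\sqrt S\,D+3\zeta.$$
We square this using $(X+Y)^2\le(1+\nu/4)X^2+50S\,Y^2$ and $(1+\nu/4)(1+4\varepsilon)^2\le1+\nu/2$. The result is
$$\|\Delta_k\|^2\le(2-2\nu)f+8100S^2\varepsilon^2D^2+900S\zeta^2. \tag{F.4}$$

**Step 3: the Lyapunov function.** Define
$$V_k=\|x_k\|^2+\frac{\nu}{4S}\sum_{l=1}^{2S}(2S+1-l)\|\Delta_{k-l}\|^2.$$
By (F.1), $t\langle g_k,x_k\rangle\ge(1-\eta)f-t\xi\|x_k\|$. Hence
$$V_{k+1}-V_k\le-2(1-\eta)f+2t\xi\|x_k\|+\Big(1+\frac\nu2\Big)\|\Delta_k\|^2-\frac{\nu}{4S}D^2.$$
Insert (F.4). Since $2\eta\le\nu/2$ and $(1+\nu/2)\,8100S^2\varepsilon^2\le\nu/(8S)$,
$$V_{k+1}-V_k\le-\frac\nu2f-\frac{\nu}{8S}D^2+2t\xi\|x_k\|+1000S\zeta^2. \tag{F.5}$$

Let $c_k=\nu t\mu/8$. By (3.4), $\theta/(80S\kappa)\le c_k\le1/(80S)$. We estimate the four terms of (F.5) separately.

- By (F.1), $A\succeq(\mu/2)I$, so $\frac\nu2f\ge2c_k\|x_k\|^2$.
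- Since $V_k-\|x_k\|^2\le\frac\nu2D^2$, we have $\frac{\nu}{8S}D^2\ge c_k(V_k-\|x_k\|^2)$.
- Young's inequality gives $2t\xi\|x_k\|\le c_k\|x_k\|^2+64c_k\xi^2/(\nu\mu)^2$.
- Since $t\le1/\mu$, we have $\zeta^2\le72S^2\Gamma^2c_k\xi^2/(\nu\mu^2)$.

It follows that
$$V_{k+1}\le(1-c_k)V_k+c_kC_S\,\xi^2/\mu^2,$$
with $C_S$ depending only on $S$. Iterating this inequality from $V_{3S}\le2R^2$ proves the stated estimate.

Finally, (3.4) gives $\|x_{j+1}\|\le\kappa\|x_j\|+\xi/\mu$, which yields the bound on $R$. ∎
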